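# RANDOM THRESHOLDS FOR UNCORRELATED COEFFICIENTS AND THE MOMENT EXPONENT 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random threshold method compares the partial sums of the ordered coefficients of a signal with fixed proportions of their total. It is calibrated for independent coefficients, whereas non-Gaussian regression noise only gives uncorrelated ones. We determine when the Gaussian calibration remains valid. In every uniformly bounded orthonormal system it is enough that the tail of the noise be $o(x^{-8/3})$. No symmetry, density or third moment is needed. For the Walsh–Hadamard and cosine bases this condition is also necessary, and at the critical tail an independent stable variable of index $2/3$ enters the limit. Less flat bases, the selection of significant coefficients and wavelets are also treated.

**Mathematics Subject Classification.** 60F17, 62G10, 62G30.

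**Keywords and phrases.** Random thresholding, L-statistics, orthonormal transforms, heavy tails, universality.

## 1. Introduction

Suppose that we observe

$$Y_j=s(t_j)+\sigma e_j,\qquad j=1,\dots,n,$$

where the $e_j$ are i.i.d. with mean zero, variance one and a law that does not depend on $n$. Let $U=(u_{ij})$ be an $m\times n$ matrix with orthonormal rows. The empirical coefficients are

$$y_i=\theta_i+\sigma\sum_j u_{ij}e_j,\qquad i=1,\dots,m, \tag{1}$$

where the $\theta_i$ are the coefficients of $s$.

Lavielle and Ludeña [8] look for the nonzero $\theta_i$ by ordering the $|y_i|$ and centering their partial sums by a multiple of the total. Their theory, like its continuation in [6], concerns independent coefficients. They point out that in (1) the coefficients are in general only uncorrelated, and that the method nevertheless does well in practice. Their result for regression assumes Gaussian noise. We ask for which noise distributions the centered partial sums behave as they do under Gaussian noise.

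Earlier work on such dependence concerns mainly the Fourier basis. A finite variance gives the law of large numbers for the empirical distribution of the coefficients (Freedman and Lane [5]). Slightly more gives the Gaussian-noise limit for the largest periodogram ordinates (Davis and Mikosch [3]). Fluctuations of order $\sqrt n$ are more delicate. In the limit theorems of Kokoszka and Mikosch [7] and of Faÿ and Soulier [4] for the periodogram, at least four moments are assumed and the fourth cumulant enters the limit.

Closest to our work is that of Angst and Poly [1] on integrals of a function of a random trigonometric polynomial. They assume symmetric noise with six moments, and test functions with very rapidly decreasing Hermite coefficients. They show that the kurtosis acts only through the second Hermite coefficient, so that the limit is universal when this coefficient vanishes. Like them, we reduce Hermite polynomials to multilinear forms and apply the invariance principle of [10].

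The second Hermite coefficient measures sensitivity to scale, which the statistics studied here do not have. We show that universality then extends well below four moments, and we find exactly where it stops. The exponent can be guessed as follows. In the Hadamard basis, one noise value of size $x$ adds $\pm x/\sqrt n$ to every coefficient. This changes their variance by $x^2/n$, which is harmless, and their fourth cumulant by $-2x^4/n^2$. The latter reaches the sampling error $n^{-1/2}$ when $x=n^{3/8}$.

Our proofs use no trigonometric structure, allow skewed and lattice noise, and are uniform over the non-smooth test functions that partial sums require. To our knowledge, neither the exponent $8/3$ nor the stable limit has appeared for statistics of this kind, even in a trigonometric basis.

Section 2 describes the statistic and states the results. Section 3 proves the main expansion. Section 4 treats less flat bases and the selection of coefficients, and Section 5 treats wavelets. The remaining proofs are in the Appendix.

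## 2. Describing the statistic and its limits

### 2.1. The centered partial sums

Except in Section 4.2 we work under the null hypothesis and take $\sigma=1$, so that $y=Ue$. We let $n\to\infty$ along some sequence of integers, with $m=m_n\to\infty$. We write $Z,Z_1,Z_2,\dots$ for independent standard normal variables, $\Phi$ and $\phi$ for their distribution function and density, and $H_d$ for the monic Hermite polynomials.

Fix a strictly increasing $C^2$ function $h$ on $[0,\infty)$, with $h(0)=0$ and $h''$ of at most polynomial growth. The statistic is computed as follows.

i) Order the coefficients, $|y_{(1)}|\ge\dots\ge|y_{(m)}|$, and let $\hat\sigma^2=m^{-1}\sum_i y_i^2$.

ii) Let $T_j=\sum_{i\le j}h(|y_{(i)}|/\hat\sigma)$.

iii) Let $Q_j=\ell_{j,m}T_m$. Here $\ell_{j,m}=\mathbb ET_j^\circ/\mathbb ET_m^\circ$, and $T_j^\circ$ is the sum of the $j$ largest of $h(|Z_1|),\dots,h(|Z_m|)$.

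iv) Let $d_n(j/m)=(T_j-Q_j)/\sqrt m$, interpolate linearly, and put $D_n=\|d_n\|_\infty$.

The choice $h(x)=-\log(2-2\Phi(x))$ gives the exponential version of [8], with estimated variance. The choice $h(x)=x$ gives the scale-free version of [8, Section 4.2]. In the second case the division by $\hat\sigma$ merely multiplies $d_n$ by a factor tending to one.

For $0\le t\le1$ put $x_t=\Phi^{-1}(1-t/2)$, and

$$L(t)=\mathbb E[h(|Z|);|Z|>x_t],\qquad g_t(y)=(h(|y|)-h(x_t))_+-\frac{L(t)}{L(1)}h(|y|),$$

with $g_0=0$. For independent standard normal variables $N_d$, define

$$\Delta(t)=\sum_{d=4,6,\dots}\frac{\mathbb E[g_t(Z)H_d(Z)]}{\sqrt{d!}}N_d,\qquad b(t)=\frac{\mathbb E[g_t(Z)H_4(Z)]}{24}.$$

The continuous Gaussian process $\Delta$ is the limit of $d_n$ under Gaussian noise. For $h(x)=x$ one finds $b(t)=x_t^2\phi(x_t)/12$. Convergence in distribution, in $C[0,1]$ for processes, is denoted by $\Rightarrow$.

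### 2.2. Flat bases

Call the matrices $U$ *flat* if $u_{ij}^2\le C/n$. We use two examples, both with $m=n$ running through the powers of two.

- Hadamard matrices, for which $u_{ij}=\pm n^{-1/2}$. We put $c_U=2$.
- Cosine matrices, for which $u_{0j}=n^{-1/2}$ and $u_{ij}=\sqrt{2/n}\cos(\pi i(j-\frac12)/n)$ for $1\le i<n$. We put $c_U=3/2$.

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$, independent of $\Delta$.

**Theorem 2.1.**

*i) For any flat matrices, $d_n\Rightarrow\Delta$ provided that*

$$x^{8/3}\,\mathbb P(|e_1|>x)\to0\qquad(x\to\infty). \tag{2}$$

*ii) For Hadamard or cosine matrices, $D_n\Rightarrow\|\Delta\|_\infty$ if and only if (2) holds.*

*iii) For the same matrices, suppose that $x^p\,\mathbb P(|e_1|>x)\to a\in(0,\infty)$. If $p=8/3$, then*

$$d_n\Rightarrow\Delta-c_U\,a^{3/2}\Big(\sum_k\Gamma_k^{-3/2}\Big)b.$$

*If $2<p<8/3$, then*

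$$n^{3/2-4/p}\,d_n\Rightarrow-c_U\,a^{4/p}\Big(\sum_k\Gamma_k^{-4/p}\Big)b.$$

The function $b$ is never identically zero. Hence, for $2<p<8/3$, the test based on $D_n$ rejects a true null hypothesis with probability tending to one.

**Remark 2.1.** Both the summation and the removal of scale are needed. Take a Hadamard matrix and $e_j=\pm1$. The coefficients lie in $n^{-1/2}\mathbb Z$, so their normalized empirical process has jumps of order one and cannot have the Gaussian-noise limit. On the other hand, $\sum y_i^2=\sum e_j^2$ has fluctuations of order $\sqrt n$ only if $\mathbb Ee_1^4<\infty$.

### 2.3. A general expansion

We work under the following assumptions.

**U1.** $u_{ij}^2\le\rho$ for all $i,j$, where $\rho=\rho_n$ satisfies $\sqrt m\,\rho\to0$.

**U2.** $p_j:=\sum_iu_{ij}^2\le Cm/n$ for all $j$.

**M.** The sequence $\tau=\tau_n\to\infty$ satisfies $\max_{j\le n}|e_j|=O_P(\tau)$. With

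$$\mu=\mathbb E\min(e_1^4,\tau^4)+\frac{\tau^4}n,\qquad v=\sqrt m\,\rho\mu,\qquad \zeta=\frac{1+v}{\sqrt m},\qquad \eta=\tau\sqrt\rho,$$

we have $\eta\to0$, and $\eta=O(\zeta^{c_0})$ for some $c_0>0$.

For flat matrices, **U1** and **U2** hold with $\rho=C/n$. Then $\eta^4\le C\zeta$, so the conditions on $\eta$ reduce to $\tau=o(\sqrt n)$.

The law of the noise enters through a single random variable. Put

$$q_j=\sum_iu_{ij}^4,\qquad\sigma_i^2=\sum_ju_{ij}^2e_j^2,\qquad\bar\sigma^2=\frac1m\sum_i\sigma_i^2,$$

$$B_n=\frac1{\sqrt m}\Big(3\sum_i(\sigma_i^2-\bar\sigma^2)^2-2\sum_jq_je_j^4\Big). \tag{3}$$

**Theorem 2.2.** *Assume* **U1**, **U2** *and* **M**. *Then $B_n=O_P(v)$, and the following hold.*

*i) If $v=O(1)$, then $d_n-B_nb\Rightarrow\Delta$, and $d_n-B_nb$ is asymptotically independent of $B_n$.*

*ii) If $v\to\infty$, then $\|d_n-B_nb\|_\infty=o_P(v)$.*

Asymptotic independence means that covariances of bounded Lipschitz functions of the two variables tend to zero.

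**Corollary 2.1.** *Under the same assumptions, $v\to0$ implies $d_n\Rightarrow\Delta$. If instead $v\ge c$ and $\liminf\mathbb P(|B_n|\ge cv)>0$ for some $c>0$, then $D_n$ does not converge in distribution to $\|\Delta\|_\infty$.*

Corollary 2.1 and Theorem 2.1 are deduced from Theorem 2.2 in the Appendix.

## 3. Proof of Theorem 2.2

We expand the empirical distribution of the $|y_i|$ in even Hermite polynomials. The term of order two disappears with the scale. The term of order four is computed directly and produces $B_n$. From order six on, distinct coefficients are so weakly correlated that the law of the noise plays no role.

Put $\varepsilon=\rho\mu$, so that $\zeta=\varepsilon+m^{-1/2}$. Since $n\rho\ge1$, we have $\varepsilon\le\eta^2+\eta^4\to0$. Sums over a Hermite degree $d$ run over even values.

### 3.1. Truncation

The event $\mathcal E=\{\max_j|e_j|\le\lambda\tau\}$ has probability close to one, uniformly in $n$, when $\lambda$ is large. Fix such a $\lambda$, with $n\mathbb P(|e_1|>\lambda\tau)\le1$. Constants may depend on $\lambda$.

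Let $e_j'=e_j\mathbf 1_{|e_j|\le\lambda\tau}$, with mean $\delta$ and variance $\varsigma^2\to1$, and put $\xi_j=(e_j'-\delta)/\varsigma$. By the Cauchy–Schwarz inequality,

$$n\delta^2\le\mathbb E[e_1^2;|e_1|>\lambda\tau]\to0.$$

Moreover $|\xi_1|\le C\tau$, $\mathbb E\xi_1^4\le C\mu$, and $\xi_1\to e_1$ in $L^2$.

Set $\beta=\sqrt\rho\,\mathbb E|\xi_1|^3$. For every $a>0$,

$$\beta^2\le2\rho a^2+C\varepsilon\,\mathbb E[\xi_1^2;|\xi_1|>a].$$

So **U1** and uniform integrability give $\beta^2=o(\zeta)$. The cumulants $\kappa_l$ of $\xi_1$ obey the standard bound $|\kappa_l|\le l^l\,\mathbb E|\xi_1|^l$, whence

$$|\kappa_l|/l!\le C^l\mu\tau^{l-4}\qquad(l\ge4). \tag{4}$$

In the rest of this section, $y$, $\hat\sigma$, $\sigma_i$, $B_n$ and $d_n$ are computed from $\xi$ instead of $e$. By (4), $\log\mathbb Ee^{sy_i}=s^2/2+O(\beta+\varepsilon)$ for fixed real $s$. Therefore

$$\max_i|\mathbb Ef(y_i)-\mathbb Ef(Z)|\to0 \tag{5}$$

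for every continuous $f$ of at most exponential growth.

Next, $\bar\sigma^2=m^{-1}\sum_jp_j\xi_j^2$, and $m(\hat\sigma^2-\bar\sigma^2)$ is the off-diagonal part of the quadratic form of a projection of rank $m$. Hence

$$\mathbb E(\hat\sigma^2-\bar\sigma^2)^2\le2/m,\qquad\mathbb E(\bar\sigma^2-1)^2\le C\mu/n\le C\varepsilon. \tag{6}$$

We now check that it suffices to prove the theorem for $\xi$. On $\mathcal E$, the vectors $Ue$ and $\varsigma U\xi$ are at Euclidean distance at most $|\delta|\sqrt n=o(1)$. By (6), their studentized versions are at distance $o_P(1)$. The polynomial growth of $h'$, together with (5) and Cauchy–Schwarz, shows that the $T_j$ change by $o_P(\sqrt m)$, uniformly in $j$.

Formula (3) is a quadratic form $\mathcal B$ in the vector $(e_j^2)$. Its two sums are nonnegative forms. At a vector $a$ with i.i.d. entries, each has expectation at most $m\rho\,\mathbb Ea_1^2$. Thus, for i.i.d. pairs $(a_j,a_j')$,

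$$\mathbb E|\mathcal B(a)-\mathcal B(a')|\le5\sqrt m\,\rho\,\|a_1-a_1'\|_{L^2}\|a_1+a_1'\|_{L^2}. \tag{7}$$

Taking $a'=0$ gives $B_n=O_P(v)$. Since $\|(e_1')^2-\xi_1^2\|_{L^2}=o(\sqrt\mu)$, it also follows that the two versions of $B_n$ differ by $o_P(v)$ on $\mathcal E$. As $\lambda$ is arbitrarily large, the reduction is complete.

### 3.2. Terms of order at least six

Let $A_d=m^{-1/2}\sum_iH_d(y_i)$. Fix an even $J\ge4$. For $z=1+\mathrm i\omega$ with $\omega$ real, define

$$\Psi_z(y)=\cosh(zy)-e^{z^2/2}\sum_{d\le J}\frac{z^d}{d!}H_d(y),\qquad W(z)=\frac1{\sqrt m}\sum_i\Psi_z(y_i),$$

$$I_J=\int_{\mathbb R}\big(\mathbb E|\Psi_z(Z)|^2\big)^{1/2}\frac{d\omega}{|z|^2}.$$

The function $\Psi_z$ is the remainder of the Hermite series of $\cosh(zy)$, and $|\cosh(zy)|\le e^{|y|}$. So $I_J\to0$ as $J\to\infty$, by dominated convergence.

**Lemma 3.1.** *For even $d\ge6$ we have $\mathbb EA_d^2=d!+o((1+v)^2)$. Moreover there is $c_1>0$ such that, with $\Omega=c_1\rho^{-1/2}$,*

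$$\int_{-\Omega}^{\Omega}\mathbb E|W(z)|\frac{d\omega}{|z|^2}\le I_J+o(1+v).$$

*Proof.* Let $i\ne k$. The rows are orthonormal, so near $s=t=0$,

$$\sum_{a,a'\ge0}\frac{s^at^{a'}}{a!\,a'!}\mathbb E[H_a(y_i)H_{a'}(y_k)]=e^{-(s^2+t^2)/2}\,\mathbb Ee^{sy_i+ty_k}=e^{\Lambda_3+\Lambda},$$

where

$$\Lambda_l=\frac{\kappa_l}{l!}\sum_j(su_{ij}+tu_{kj})^l,\qquad\Lambda=\sum_{l\ge4}\Lambda_l.$$

For a power series in $(s,t)$, let $\|\cdot\|_r$ be the sum of the absolute values of its monomials at $s=t=r$. This norm is submultiplicative. Fix $0<c_2<\min(c_0,1/6)$ and take $1\le r\le2\zeta^{-c_2}$, so that $r\eta\to0$.

We have $\sum_j(|u_{ij}|+|u_{kj}|)^l\le2^l\rho^{(l-2)/2}$. By (4),

$$\|\Lambda_3\|_r\le Cr^3\beta,\qquad\|\Lambda_l\|_r\le(Cr)^l\varepsilon\eta^{l-4}\quad(l\ge4),\qquad\|\Lambda\|_r\le Cr^4\varepsilon.$$

The first and last bounds tend to zero uniformly in $r$.

Let $\mathcal P$ keep only the monomials $s^at^{a'}$ with $a,a'\ge6$. The terms of $e^{\Lambda_3}e^{\Lambda}$ fall into four groups.

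1. The terms $1,\Lambda_3,\Lambda_3^2,\Lambda_3^3$ have degree less than twelve, so $\mathcal P$ removes them.

2. It also removes $\Lambda_4^2$. Hence $\|\mathcal P\Lambda^2\|_r\le Cr^9\varepsilon^2\eta$.

3. A monomial of $\Lambda$ contributes to $\mathcal P\Lambda$ or $\mathcal P(\Lambda_3\Lambda)$ only if $a,a'\ge3$ and $a+a'\ge9$. By (4), these monomials have total norm at most $Cr^9\mu\eta^5\sum_ju_{ij}^2u_{kj}^2$. By **U2**, the average of the last sum over $(i,k)$ is at most $C/n$. Also $\mu\eta^4/n\le\varepsilon^2$, because $\tau^4/n\le\mu$. So their average contribution is at most $Cr^9\varepsilon^2\eta$.

4. All other terms have total norm at most $Cr^{12}(\beta^4+\beta^2\varepsilon+\beta\varepsilon^2+\varepsilon^3)$.

Since $\beta^2=o(\zeta)$ and $\varepsilon\le\zeta$, we obtain, uniformly in $r$,

$$\frac1m\sum_{i\ne k}\|\mathcal Pe^{\Lambda_3+\Lambda}\|_r\le r^{12}\,o(m\zeta^2)=r^{12}\,o((1+v)^2). \tag{8}$$

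Taking $r=1$, and using (5) for $i=k$, proves the first assertion.

For $|\omega|\le\zeta^{-c_2}$, we use

$$\big|\mathbb E\Psi_z(y_i)\overline{\Psi_z(y_k)}\big|\le e^{1-\omega^2}\|\mathcal Pe^{\Lambda_3+\Lambda}\|_{|z|}.$$

By (8), the off-diagonal part of $\mathbb E|W(z)|^2$ is $o((1+v)^2)$, uniformly in this range. The diagonal part is bounded uniformly in $\omega$, and by (5) it tends to $\mathbb E|\Psi_z(Z)|^2$. This range therefore contributes at most $I_J+o(1+v)$.

It remains to consider $\zeta^{-c_2}<|\omega|\le\Omega$. Since $\xi_1\to e_1$ in $L^2$, we can choose $c_1$ so that, for large $n$,

$$\mathbb E\big[(\xi_1-\xi_2)^2;\,2c_1|\xi_1-\xi_2|\le1\big]\ge1.$$

For real $|a|\le2\sqrt\rho$ and $|a'|\le2c_1$, we have $|a\xi_1|\le1$ for large $n$, and so

$$\big|\mathbb Ee^{(a+\mathrm ia')\xi_1}\big|^2=(\mathbb Ee^{a\xi_1})^2-\mathbb E\big[e^{a(\xi_1+\xi_2)}\big(1-\cos(a'(\xi_1-\xi_2))\big)\big]\le e^{Ca^2-ca'^2}.$$

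Multiply these bounds over $j$ and use $\sum_j(u_{ij}\pm u_{kj})^2=2$. This gives

$$|\mathbb E\cosh(zy_i)\cosh(\bar zy_k)|\le Ce^{-c\omega^2}\qquad(i\ne k).$$

By (5), the polynomial part of $W(z)$ has second moment at most $Cm|z|^{2J}e^{-\omega^2}$. Hence, in this range,

$$\mathbb E|W(z)|^2\le C+Cme^{-c\omega^2}=C+o(m\zeta^2).$$

The integral of $|z|^{-2}$ over the range tends to zero, which completes the proof. □

### 3.3. The multilinear parts

A prime on a sum will mean that its indices are distinct. For $d\ge4$ put

$$M_d=\sum\nolimits'f_d(j_1,\dots,j_d)\,\xi_{j_1}\cdots\xi_{j_d},\qquad f_d(j_1,\dots,j_d)=\frac1{\sqrt m}\sum_iu_{ij_1}\cdots u_{ij_d}.$$

**Lemma 3.2.** *We have $(M_d)_{4\le d\le J}\Rightarrow(\sqrt{d!}\,N_d)_{4\le d\le J}$. If $v=O(1)$, this vector is asymptotically independent of $B_n$, and $A_d-M_d\to0$ in $L^2$ for even $d\ge6$.*

*Proof.* By orthonormality, the sum of $f_d^2$ over all indices is one. Its sum over $j_1=j_2$ is $m^{-1}\sum_jq_j\le\rho$. Thus $\mathbb EM_d^2\to d!$, for any independent standardized inputs.

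Every monomial of $A_d-M_d$ involves fewer than $d$ distinct variables, so it is orthogonal to $M_d$. Hence

$$\mathbb E(A_d-M_d)^2=\mathbb EA_d^2-\mathbb EM_d^2. \tag{9}$$

With Lemma 3.1, this proves the last assertion.

For Gaussian inputs the $y_i$ are independent and $\mathbb EA_d^2=d!$. The stated limit then follows from (9) and the ordinary central limit theorem.

We now use [10, Theorem 1.2]. It concerns vectors of homogeneous multilinear forms of degrees at least two, with bounded variances. If such a vector converges under standard Gaussian inputs to a centered normal law with nonzero marginal variances, it has the same limit under any independent standardized inputs with bounded third absolute moments. This applies to the standardized truncation of $e$ at any fixed level.

For i.i.d. standardized pairs $(\xi_j,\xi_j')$ with correlation $r$,

$$\mathbb E(M_d(\xi)-M_d(\xi'))^2\le2\,d!\,(1-r^d). \tag{10}$$

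Letting the fixed level grow proves the convergence for $\xi$.

For the independence, let $a_n\to\infty$ with $a_n^2\sqrt m\rho\to0$. Replace each $e_j$ with $|e_j|>a_n$ by a fresh draw from the law of $e_1$ given $|e_1|\le a_n$. The resulting i.i.d. sequence is independent of $(e_j\mathbf 1_{|e_j|>a_n})_j$. By (10), using its standardized version changes $M_d$ by $o_P(1)$. On the other hand, (7) shows that $B_n$ differs from $\mathcal B\big(((e_j')^2\mathbf 1_{|e_j|>a_n})_j\big)$ by

$$o_P(v)+O_P\big(a_n(v\sqrt m\rho)^{1/2}\big)=o_P(1).\qquad\square$$

**Lemma 3.3.** $A_4-3A_2^2/\sqrt m=M_4+B_n+o_P(1)$.

*Proof.* Take the coefficient of $s^4$ in

$$e^{sy_i-s^2/2}=\prod_j\exp\big(su_{ij}\xi_j-s^2u_{ij}^2/2\big)$$

and sum over $i$. This gives $\sqrt m(A_4-M_4)=S_1+4S_2+6S_3$, where, with $c_{jl}=\sum_iu_{ij}^2u_{il}^2$,

$$\begin{aligned}
S_1&=\sum_jq_jH_4(\xi_j)+3\sum\nolimits'c_{jl}H_2(\xi_j)H_2(\xi_l),\\
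S_2&=\sum\nolimits'\Big(\sum_iu_{ij}^3u_{il}\Big)H_3(\xi_j)\,\xi_l,\\
S_3&=\sum\nolimits'\Big(\sum_iu_{ij}^2u_{il}u_{ir}\Big)H_2(\xi_j)\,\xi_l\xi_r.
\end{aligned}$$

For any real numbers $a_i$,

$$\sum_l\Big(\sum_ia_iu_{il}\Big)^2=\sum_{l,r}\Big(\sum_ia_iu_{il}u_{ir}\Big)^2=\sum_ia_i^2.$$

It follows that $\mathbb ES_3^2\le C\mu\sum_jq_j\le Cm\varepsilon$.

In $S_2$, split $H_3(\xi_j)$ into its centered part and its mean $\kappa_3$. The first piece has second moment at most $C\mu\tau^2\sum_{i,j}u_{ij}^6\le Cm\varepsilon\eta^2$. The second piece has second moment at most

$$2\kappa_3^2\Big(\sum_i\Big(\sum_ju_{ij}^3\Big)^2+\sum_lq_l^2\Big)\le4m\beta^2.$$

So $S_2$ and $S_3$ are $o_P(\sqrt m)$.

Finally, the identity $H_4(x)-3H_2(x)^2=-2x^4$ gives

$$S_1=3\sum_i(\sigma_i^2-1)^2-2\sum_jq_j\xi_j^4=\sqrt m\,B_n+3m(\bar\sigma^2-1)^2. \tag{11}$$

By (6), $m(\bar\sigma^2-1)^2$ differs from $m(\hat\sigma^2-1)^2=A_2^2$ by $o_P(\sqrt m)$. □

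### 3.4. From Hermite polynomials to partial sums

We need two elementary lemmas, both proved in the Appendix. The first is an integrated form of Esseen's smoothing inequality. Its remainder has order $\Omega^{-2}$, which is what allows lattice noise. We write $\hat\nu(z)=\int e^{zy}\nu(dy)$, still with $z=1+\mathrm i\omega$.

**Lemma 3.4.** *Let $P$ be a finitely supported probability measure, and let $\nu$ have as density a polynomial times $\phi$. There is an absolute constant $C$ such that, for $\Omega\ge1$,*

$$\sup_xe^x\Big|\int(y-x)_+\,d(P-\nu)\Big|\le C\int_{-\Omega}^{\Omega}\frac{|\hat P(z)-\hat\nu(z)|}{|z|^2}\,d\omega+\frac C{\Omega^2}\int_{\mathbb R}|\hat\nu(z)|\,d\omega.$$

**Lemma 3.5.** $\max_j|\ell_{j,m}-L(j/m)/L(1)|=o(m^{-1/2})$.

Put $\psi_d(x)=\mathbb E[(|Z|-x)_+H_d(Z)]/d!$ for $x\ge0$. Apply Lemma 3.4 to the empirical measure of the $2m$ points $\pm y_i$ and to the density $m^{-1/2}\sum_{d\le J}A_dH_d\phi/d!$. Then $\hat P-\hat\nu=W/\sqrt m$, and $\mathbb E\int|\hat\nu|=O(1)$ by (5). Since $\sqrt m\,\Omega^{-2}\to0$, Lemma 3.1 yields

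$$\mathbb E\sup_{x\ge0}e^x\Big|\frac1{\sqrt m}\sum_i(|y_i|-x)_+-\sum_{d\le J}A_d\psi_d(x)\Big|\le CI_J+o(1+v), \tag{12}$$

where $C$ does not depend on $J$.

We next remove the scale. Taylor's formula in the variance $a$, near $a=1$, gives

$$\mathbb E(\sqrt a|Z|-x)_+=\psi_0(x)+(a-1)\psi_2(x)+3(a-1)^2\psi_4(x)+O(|a-1|^3e^{-x}). \tag{13}$$

We use it with $a=\hat\sigma^2=1+A_2/\sqrt m$. By (6), $\sqrt m|a-1|^3=o_P(1+v)$.

Define

$$R_n(x)=\frac1{\sqrt m}\sum_i\big[(|y_i|/\hat\sigma-x)_+-\psi_0(x)\big].$$

We regard it as an element of the separable Banach space $\mathcal C$ of continuous functions on $[0,\infty)$ with $e^{x/2}R(x)\to0$, normed by $\sup_x e^{x/2}|R(x)|$.

Combine (12) and (13) at the point $\hat\sigma x$, divide by $\hat\sigma$, and apply Lemma 3.3. The remaining coefficients are $O_P(1+v)$, and $\hat\sigma^{-1}\psi_d(\hat\sigma\,\cdot)\to\psi_d$ in $\mathcal C$ in probability. We obtain

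$$\Big\|R_n-(B_n+M_4)\psi_4-\sum_{6\le d\le J}A_d\psi_d\Big\|_{\mathcal C}\le V_{n,J}+o_P(1+v), \tag{14}$$

where $V_{n,J}\ge0$ and $\mathbb EV_{n,J}\le CI_J+o(1+v)$.

If $v\to\infty$, take $J=4$ to get $\|R_n-B_n\psi_4\|_{\mathcal C}=o_P(v)$.

Suppose now that $v=O(1)$. Fourier inversion gives

$$e^x\psi_d(x)=\frac1{\pi\,d!}\int e^{-\mathrm i\omega x}e^{z^2/2}z^{d-2}\,d\omega.$$

So the series $R=\sum_{d\ge4}\sqrt{d!}\,N_d\psi_d$ converges in $\mathcal C$, since its tail beyond $J$ has expected norm at most $I_J/\pi$. Apply Lemma 3.2 in (14), and let first $n$ and then $J$ tend to infinity, as in [2, Theorem 3.2]. It follows that $R_n-B_n\psi_4\Rightarrow R$, asymptotically independently of $B_n$.

In both cases $R_n/(1+v)$ is tight in $\mathcal C$. It remains to pass to the ordered sums. By Taylor's formula,

$$\begin{aligned}
G_n(x)&:=\frac1{\sqrt m}\sum_i\big[(h(|y_i|/\hat\sigma)-h(x))_+-\mathbb E(h(|Z|)-h(x))_+\big]\\
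&=h'(x)R_n(x)+\int_x^\infty h''(u)R_n(u)\,du.
\end{aligned}$$

Thus $t\mapsto G_n(x_t)$ is the image of $R_n$ under a bounded linear map from $\mathcal C$ to $C[0,1]$.

We use the usual variational formula for upper partial sums (see [11]):

$$T_j=\min_{x\ge0}\Big\{jh(x)+\sum_i(h(|y_i|/\hat\sigma)-h(x))_+\Big\}.$$

The minimum is attained at $\hat x_j=|y_{(j)}|/\hat\sigma$. Likewise, $L(t)$ is the minimum of $th(x)+\mathbb E(h(|Z|)-h(x))_+$, attained at $x_t$. Consequently

$$G_n(\hat x_j)\le\frac{T_j-mL(j/m)}{\sqrt m}\le G_n(x_{j/m}).$$

Now $R_n/\sqrt m\to0$ in probability. By convexity, the empirical distribution function of the $|y_i|/\hat\sigma$ converges in probability to that of $|Z|$, pointwise and therefore uniformly. This means that $\hat x_j=x_{\hat t_j}$ with $\max_j|\hat t_j-j/m|\to0$ in probability. Tightness then gives, uniformly in $j$,

$$\frac{T_j-mL(j/m)}{\sqrt m}=G_n(x_{j/m})+o_P(1+v). \tag{15}$$

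With Lemma 3.5, we conclude that, uniformly in $t$,

$$d_n(t)=G_n(x_t)-\frac{L(t)}{L(1)}G_n(0)+o_P(1+v).$$

The main term is a bounded linear function of $R_n$, and it sends $\psi_d$ to $\mathbb E[g_t(Z)H_d(Z)]/d!$. In particular it sends $\psi_4$ to $b$ and $R$ to $\Delta$. This proves Theorem 2.2. □

## 4. Some extensions

### 4.1. Less flat bases

As the basis becomes more localized, the critical exponent rises from $8/3$ towards $4$.

**Theorem 4.1.** *Let $m=n$ and $u_{ij}^2\le Cn^{-\gamma}$, with $1/2<\gamma<1$. Put*

$$p=\frac8{1+2\gamma}.$$

*i) If $x^p\,\mathbb P(|e_1|>x)\to0$, then $d_n\Rightarrow\Delta$.*

*ii) If $x^p\,\mathbb P(|e_1|>x)\to a\in(0,\infty)$ and $\min_jq_j\ge cn^{-\gamma}$ for some $c>0$, then $D_n$ does not converge in distribution to $\|\Delta\|_\infty$.*

The condition on $q_j$ holds, for example, for block-diagonal matrices with Hadamard blocks of size of order $n^\gamma$.

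*Proof.* For i), choose $\tau\to\infty$ with $\tau=o(n^{1/p})$ and $n\mathbb P(|e_1|>\tau)\to0$. Then

$$\mu=O(\tau^{4-p})+\tau^4/n=o(n^{\gamma-1/2}),$$

so $v\to0$. Also $\eta=O(n^{(1-2\gamma)/8})$ and $\zeta\ge n^{-1/2}$, so **M** holds. Apply Corollary 2.1.

For ii), take $\tau=n^{1/p}$, so that $v\asymp1$. We have $c_{jl}\le\rho$ and $\sum_{j,l}c_{jl}=n$. Hence the double sum in $S_1$ has second moment at most $C\mu^2\rho n=Cv^2/\rho=o(n)$. By (6), $n(\bar\sigma^2-1)^2=O_P(\mu)=o_P(\sqrt n)$. Formula (11) now gives, for the truncated variables,

$$B_n=n^{-1/2}\sum_jq_j\xi_j^4+o_P(1)\ge c'\tau^{-4}\max_j\xi_j^4+o_P(1).$$

The event $\tau\le\max_j|e_j|\le\lambda\tau$ has probability bounded away from zero. The second part of Corollary 2.1 therefore applies. □

### 4.2. Selecting the significant coefficients

We return to (1), with $m=n$ and $h(x)=x$. For a window length $K$ and $1\le j\le K$, put

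$$T_{k,j}=\sum_{i=k+1}^{k+j}|y_{(i)}|,\qquad w_{k,j}=\frac{\ell_{j,n-k}}{\ell_{K,n-k}},\qquad\Xi_k=\max_{j\le K}|T_{k,j}-w_{k,j}T_{k,K}|.$$

The scale-free estimator $\hat k$ of [8] minimizes $\Xi_k$ over $1\le k\le n-K$. We show that the root-$n$ rate stated there for Gaussian regression noise persists up to the critical tail. We make one further assumption, that the window is longer than the number of significant coefficients.

**Theorem 4.2.** *Let $U$ be flat and let $\mathbb P(|e_1|>x)=O(x^{-8/3})$. Suppose that exactly $k^\star=[t^\star n]$ of the $\theta_i$ are nonzero, and that these satisfy $|\theta_i|\ge a\sigma\sqrt{\log n}$ with $a>2\sqrt2$. If $0<t^\star<\lim K/n<1-t^\star$, then*

$$\hat k-k^\star=O_P(\sqrt n).$$

*Proof.* Take $\sigma=1$ and $\tau=n^{3/8}$, so that $v=O(1)$. The truncation of Section 3.1 and Bernstein's inequality give

$$\max_i|(Ue)_i|\le(\sqrt2+o_P(1))\sqrt{\log n}.$$

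So, with probability tending to one, the $k^\star$ largest coefficients are the significant ones. We work on this event.

Apply (15) to the null rows, whose number we now call $m=n-k^\star$. Uniformly in $j\le m$,

$$T_{k^\star,j}=\hat\sigma mL(j/m)+O_P(\sqrt n),$$

where $\hat\sigma$ is computed from those rows and tends to one in probability. By Lemma 3.5, uniformly in $k$ and $j$,

$$w_{k,j}=\frac{L(j/(n-k))}{L(K/(n-k))}+o(n^{-1/2}).$$

Hence $\Xi_{k^\star}=O_P(\sqrt n)$. It suffices to show that $\Xi_k\ge c|k-k^\star|-O_P(\sqrt n)$ uniformly in $k$, with probability tending to one.

1) Let $k=k^\star+\delta m$ with $\delta>0$, and put $\kappa=K/m$. Then

$$T_{k,j}-w_{k,j}T_{k,K}=\hat\sigma mF(\delta,j/m)+O_P(\sqrt n),$$

where

$$F(\delta,t)=L(\delta+t)-L(\delta)-\frac{L(t/(1-\delta))}{L(\kappa/(1-\delta))}\big(L(\delta+\kappa)-L(\delta)\big).$$

Here $L'(t)=x_t$, which tends to infinity as $t\to0$. For small $\delta$,

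$$F(\delta,\kappa/2)=-L(\delta)\big(1-L(\kappa/2)/L(\kappa)\big)+O(\delta)\le-\delta.$$

For every $\delta>0$ we have $\partial_tF(\delta,0+)=-\infty$, so $F(\delta,\cdot)$ is not identically zero. Compactness gives $\max_{t\le\kappa}|F(\delta,t)|\ge c\delta$ on $0\le\delta\le1-\kappa$, as required.

2) Let $k=k^\star-l$ with $l>0$, and take $j=[(K+k^\star)/2]$. Then

$$T_{k,j}-w_{k,j}T_{k,K}=(1-w_{k,j})T_{k,l}+\big(T_{k^\star,j-l}-w_{k,j}T_{k^\star,K-l}\big).$$

The last bracket is $O(l)+O_P(\sqrt n)$. Indeed, its approximation in terms of $L$ vanishes at $l=0$, and all the arguments of $L$ stay away from zero. Moreover $1-w_{k,j}\ge c$ and $T_{k,l}\ge l\,|y_{(k^\star+1)}|$. The largest null coefficient $|y_{(k^\star+1)}|$ tends to infinity in probability, so the first term dominates $O(l)$. □

## 5. Wavelet coefficients

Fine-scale wavelets average few noise values, so the number of levels must be limited.

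**Proposition 5.1.** *Assume* **U2**, *and that $\mathbb E|e_1|^p<\infty$ for some $p>6$. If $m=o(n^{2/3})$, then $d_n\Rightarrow\Delta$.*

*This applies to the first $m$ vectors of the discrete Haar basis, with $m$ and $n$ powers of two. For that system the conclusion fails when $m\ge cn^{2/3}$, $h(x)=x$ and $e_j=\pm1$.*

*Proof.* Since $u_{ij}^2\le p_j$, we may take $\rho=Cm/n$, and **U1** holds. With $\tau=n^{1/p}$ we have $\mu=O(1)$, $v\to0$ and $\eta=O(n^{1/p-1/6})$. So Corollary 2.1 applies. For the Haar system, $p_j=m/n$.

For the last assertion, note that $\hat\sigma\to1$ in probability and $\mathbb Ey_i^4\le3$. By Hölder's inequality, $T_m\ge c'm$ with probability bounded away from zero.

The $m/2$ coefficients of the finest level lie in $\sqrt{m/(2n)}\,\mathbb Z$, and at least $m/4$ of them have modulus at most $2\hat\sigma$. Hence, with probability tending to one, at least $c'm\sqrt{m/n}\ge c''m^{3/4}$ of the $|y_i|$ coincide. Along this tie, $T_j$ is affine in $j$.

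On the other hand, $L''(t)=-1/(2\phi(x_t))\le-1$. By Lemma 3.5, $d_n$ therefore has a second difference bounded away from zero at a lag of order $m^{-1/4}$. This excludes tightness in $C[0,1]$. □

## 6. Appendix

*Proof of Lemma 3.4.* Write $e^x(y-x)_+=e^yk(y-x)$, where

$$k(t)=t_+e^{-t}=\frac1{2\pi}\int e^{\mathrm i\omega t}z^{-2}\,d\omega.$$

Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Split $k=k_1+k_2$ by inserting $\chi(\omega/\Omega)$ and $1-\chi(\omega/\Omega)$ in the integral. The contribution of $k_1$ is bounded by the first term of the lemma. The contribution of $k_2$ against $\nu$ is bounded by the second.

For $k_2$ against $P$, a direct estimate and two integrations by parts give

$$|k_2(t)|\le\frac{C}{\Omega(1+\Omega^2t^2)}\le\frac{C'}\Omega F(\Omega t),\qquad F(t)=\frac{\sin^2(t/2)}{t^2}+\frac{\sin^2((t-\pi)/2)}{(t-\pi)^2}.$$

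The Fourier transform of $F$ is bounded and supported in $[-1,1]$. Since $P$ is positive,

$$\int e^y|k_2(y-x)|\,dP\le C\Omega^{-2}\int_{-\Omega}^{\Omega}|\hat P(z)|\,d\omega.$$

Conclude by using $|\hat P|\le|\hat P-\hat\nu|+|\hat\nu|$, and $\Omega^{-2}\le2|z|^{-2}$ for $|\omega|\le\Omega$. □

*Proof of Lemma 3.5.* Let $\bar F(u)=\mathbb P(h(|Z|)>u)$, and let $N(u)$ count the $h(|Z_i|)$, $i\le m$, that exceed $u$. With $t=j/m$,

$$T_j^\circ=\int_0^\infty\min(N(u),j)\,du,\qquad mL(t)=\int_0^\infty\min(\mathbb EN(u),j)\,du.$$

We have $\min(\mathbb EN,j)-\mathbb E\min(N,j)=\frac12(\mathbb E|N-j|-|\mathbb EN-j|)$. Bounding $\mathbb E|N-j|$ by the $L^2$ norm gives

$$0\le\frac{mL(t)-\mathbb ET_j^\circ}{\sqrt m}\le\int_0^\infty\min\Big(\sqrt{\bar F(u)},\frac1{\sqrt m\,|\bar F(u)-t|}\Big)du.$$

The function $\sqrt{\bar F}$ is integrable, and $\bar F$ is strictly decreasing where it is positive. By dominated convergence, the integral tends to zero along every convergent sequence of values of $t$, hence uniformly. Finally, $\mathbb ET_m^\circ=mL(1)$. □

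*Proof of Corollary 2.1.* The first assertion is immediate from Theorem 2.2.

For the second, we first show that $b\not\equiv0$. Otherwise, for some constant $a$ and all $x\ge0$,

$$\mathbb E[(h(|Z|)-h(x))_+H_4(Z)]=a\,\mathbb E[h(|Z|);|Z|>x].$$

Differentiating gives $h'(x)H_3(x)=ah(x)$. At $x=\sqrt3$ this forces $a=0$. Then $h'\equiv0$, a contradiction.

Pass to a subsequence along which either $v\to\infty$, or $v$ is bounded and $B_n\Rightarrow B$. In the first case $D_n$ is not tight, by Theorem 2.2 ii). In the second case $D_n\Rightarrow\|\Delta+Bb\|_\infty$, where $B$ is independent of $\Delta$ and $\mathbb P(B\ne0)>0$.

For $u\ne0$, the symmetry of $\Delta$ and the triangle inequality give

$$\mathbb E\|\Delta+ub\|_\infty\ge\mathbb E\max\big(\|\Delta\|_\infty,|u|\,\|b\|_\infty\big)>\mathbb E\|\Delta\|_\infty.$$

The last inequality is strict because a centered Gaussian measure on $C[0,1]$ charges every ball about zero. So the limit of $D_n$ does not have the law of $\|\Delta\|_\infty$. □

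*Proof of Theorem 2.1.* Under (2), choose $\tau\to\infty$ with $\tau=o(n^{3/8})$ and $n\mathbb P(|e_1|>\tau)\to0$. Then $\mu=O(\tau^{4/3})+\tau^4/n=o(\sqrt n)$, so $v\to0$. Corollary 2.1 gives i).

We claim that, for the two special bases,

$$B_n=-c_U\,n^{-3/2}\sum_je_j^4+o_P(1). \tag{16}$$

For Hadamard matrices this is exact, since $\sigma_i^2=\bar\sigma^2$ and $q_j=1/n$. For cosine matrices put $\vartheta_j=\pi(2j-1)/n$. Then $nu_{ij}^2=1+\cos(i\vartheta_j)$ for $i\ge1$, and

$$\sum_{i=1}^{n-1}\cos(i\vartheta_j)=0,\qquad\sum_{i=1}^{n-1}\cos(i\vartheta_j)\cos(i\vartheta_l)=\frac n2\big(\mathbf 1_{j=l}+\mathbf 1_{j+l=n+1}\big)-1.$$

As $n$ is even, $q_j=3/(2n)-n^{-2}$ and

$$\sum_i(\sigma_i^2-\bar\sigma^2)^2=\frac1{2n}\sum_j\big(e_j^4+e_j^2e_{n+1-j}^2\big)-\Big(\frac1n\sum_je_j^2\Big)^2=\frac1{2n}\sum_je_j^4+O_P(1).$$

Since $n^{-2}\sum_je_j^4=O_P(1)$, this proves (16).

For iii), take $\tau=n^{1/p}$, so that $v\asymp n^{4/p-3/2}$. The classical stable limit theorem, in the form of [9], gives

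$$n^{-4/p}\sum_je_j^4\Rightarrow a^{4/p}\sum_k\Gamma_k^{-4/p}.$$

Both statements follow from (16) and Theorem 2.2.

It remains to prove the necessity in ii). Put $\bar F(x)=\mathbb P(|e_1|\ge x)$, and suppose that (2) fails. We construct $r_k\to\infty$ such that

$$r_k^{8/3}\bar F(r_k)\ge c,\qquad\bar F(tr_k)\le C\max(t^{-2},t^{-8/3})\,\bar F(r_k)\quad\text{for all }t>0. \tag{17}$$

If $x^{8/3}\bar F(x)$ is bounded, any sequence tending to infinity along which it stays away from zero will do.

If it is unbounded, we use the device of Pólya peaks. Let $r_k$ maximize

$$\bar F(x)\,x^{8/3}(1+x/k)^{-2/3}.$$

The maximum is attained, because $\bar F$ is upper semicontinuous and $x^2\bar F(x)\to0$. It tends to infinity with $k$, and hence so do $r_k$ and $r_k^{8/3}\bar F(r_k)$. The logarithm of the weight has derivative between $2$ and $8/3$ with respect to $\log x$. This gives (17).

Now let $n$ be the power of two with $1\le n\bar F(r_k)<2$, and take $\tau=r_k$. By (17), $\max_j|e_j|=O_P(\tau)$ and $\mu\asymp\tau^4/n$. Also $\tau^2/n\le r_k^2\bar F(r_k)\to0$. Thus **M** holds, and $v\asymp\tau^4n^{-3/2}$ is bounded away from zero.

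Finally, $\mathbb P(\max_j|e_j|\ge\tau)\ge1-e^{-1}$. By (16), $\liminf\mathbb P(|B_n|\ge c'v)>0$ for some $c'>0$. Corollary 2.1 shows that $D_n$ does not converge in distribution to $\|\Delta\|_\infty$. □
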